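# Contextual Bandits with Search Regret: Competing with Adaptive Search in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth regret compares a contextual bandit learner with the best reweighting, by a density at most $1/h$, of a known base measure. That measure never sees the losses, so the benchmark amounts to random search. We replace it with an arbitrary *adaptive* searcher that receives $n$ free noisy evaluations of the true loss at every context. We give an oracle-efficient algorithm whose regret against this benchmark is $O(\sqrt{K_nT\log|\mathcal F|/h})$. Here $K_n=n(1+I_n)$, and $I_n$ is Huber's least Fisher information over $1/(n+1)$-contaminations of the searcher's noise. For standard Gaussian noise $K_n\asymp n$, so the searcher's adaptivity costs the learner only a constant factor. For uniform noise $K_n\asymp n^2$. We prove a lower bound that matches up to a universal constant for every log-concave noise law, once $n$ and $\log|\mathcal F|$ are at least logarithmic. The algorithm also adapts to $h$ and to the search budget without a master algorithm.

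## 1 Introduction

A contextual bandit learner repeatedly sees a context, picks an action, and observes the loss of that action alone. When there are too many actions to try, a single good one can stay hidden for the whole game. One response is to keep the model general and relax the benchmark (Chaudhuri and Kalyanakrishnan, 2018; Krishnamurthy et al., 2020).

The *smooth regret* of Zhu and Mineiro (2022) fixes a base measure $\mu$, accessed through a sampling oracle. At each context it compares the learner with the best distribution of density at most $1/h$. Their algorithm SmoothIGW has smooth regret $O(\sqrt{T\log|\mathcal F|/h})$ for a finite realizable class $\mathcal F$. Later work removed its argmin oracle (Rucker et al., 2023), replaced online by offline regression (Qin and Zhang, 2026), and obtained first-order bounds (Yin et al., 2026).

In all of this work the base measure is chosen without looking at the losses, so the benchmark is about as strong as random search with $1/h$ draws. Large spaces are seldom searched that way. Hill climbing, evolutionary methods and tree search use each evaluation to choose the next, and can reach sets of exponentially small measure. This suggests a question that, to our knowledge, has not been asked:

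> *If the sampling oracle may look at the true losses, can the learner still compete with it?*

Such a searcher has a large advantage. It gets $n$ evaluations at every context, pays for none, and is credited with the best action it touches. The learner gets one evaluation and pays for it.

Existing tools offer two approaches. One can cover everything the searcher might do by a single base measure, but then $1/h$ can be nearly exponential in $n$ (Proposition 1). Or one can imitate the searcher by running it on estimated losses. The imitation error is linear in the estimation error, which leads to $T^{2/3}$ regret. This is also the rate of generic offline-to-online conversions under bandit feedback (Niazadeh et al., 2021; Nie et al., 2023).

**Contributions.** We define the *search regret*, which contains smooth regret as the case of one probe. We show that every searcher can be matched at a $\sqrt T$ rate, with no approximation factor and no structural assumption on the searcher or the losses. Our algorithm, SearchIGW, simulates the searcher on the predicted losses and proposes one simulated probe at random. Its regret is $O(\sqrt{K_nT\log|\mathcal F|/h})$. In particular, this gives benchmarks stronger than the smooth one that still admit $\sqrt T$ regret, a possibility raised by Zhu and Mineiro (2022).

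We then show that $K_n/h$ is the correct effective number of actions, up to a universal constant, for every log-concave noise law. The quantity $K_n$ depends on the shape of the noise as well as its scale. To attain it, the learner simulates with Huber's (1964) least favorable distribution in place of the searcher's own noise.

The analysis has two consequences for smooth regret itself. SmoothIGW alone attains the adaptive guarantee previously obtained by corralling copies of it. And when $\log|\mathcal F|\gtrsim\log T$, the $\sqrt{\log(1/h)}$ gap between the known upper and lower bounds (Yin et al., 2026) closes.

### 1.1 Paper Organization

Section 2 defines search regret and the oracles. Section 3 presents SearchIGW, and Section 4 the lower bound. Section 5 treats unknown smoothness levels and budgets. Section 6 gives two extensions, and Section 7 discusses limitations. Complete proofs are in the appendices.

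## 2 Problem Setting

In round $t\in[T]$, nature chooses a context $x_t\in\mathcal X$, possibly depending on the past. The learner chooses $a_t\in\mathcal A$ and observes a loss $\ell_t(a_t)\in[0,1]$. It knows a class $\mathcal F$ of functions from $\mathcal X\times\mathcal A$ to $[0,1]$. All maps are assumed measurable.

**Assumption 1 (Realizability).** For some $f^\star\in\mathcal F$, the conditional mean of $\ell_t(a_t)$ given everything that precedes it is $f^\star(x_t,a_t)$.

**Searchers.** An *$n$-probe searcher* is any randomized algorithm that takes a context and sequentially chooses probes $z_1,\dots,z_n\in\mathcal A$. When it is run on a function $g:\mathcal A\to[0,1]$ with noise law $W$, probe $z_i$ receives the answer
$$y_i=g(z_i)+\xi_i,\qquad \xi_1,\dots,\xi_n\ \text{i.i.d.}\sim W.$$
Each probe may depend on all earlier answers. A *run* consists of the searcher's random seed and the answers. We write $\mathbb P^W_g$ for its law, suppressing the context.

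**The search regret.** Fix a searcher, a noise law $W$ and $h\in(0,1]$. With $g=f^\star(x,\cdot)$, let
$$\mathsf{Search}_h(x):=\inf_{Q\le \mathbb P_g^W/h}\ \mathbb E_Q\Big[\min_{i\le n}g(z_i)\Big],$$
where $Q$ ranges over probability measures on runs. The search regret is
$$\mathbf{Reg}_{n,h}(T):=\mathbb E\Big[\sum_{t=1}^T f^\star(x_t,a_t)-\mathsf{Search}_h(x_t)\Big].$$
At $h=1$ the benchmark is the expected true loss of the best probe. For $h<1$ it averages only over the luckiest $h$-fraction of runs. It relates to earlier benchmarks as follows.

- If $n=1$ and $z_1\sim\mu$, it equals the smooth benchmark $\mathsf{Smooth}_h(x):=\inf_{Q\le\mu/h}\mathbb E_{a\sim Q}f^\star(x,a)$. Any searcher whose first probe has law $\mu$ satisfies $\mathsf{Search}_h\le\mathsf{Smooth}_h$.
- Qin and Zhang (2026) compete with a general family of action distributions that is known in advance. Our comparator family depends on the unknown $f^\star$.

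This dependence cannot be removed cheaply by a better choice of $\mu$.

**Proposition 1.** *Let $W=\mathcal N(0,1)$ and $d\ge1$. There are a class of $2^d$ functions on one context and a searcher with $n=O(d\log(2d))$ such that $\mathsf{Search}_{1/2}=1/4$ for every $f^\star$ in the class. Yet for every base measure $\mu$, some $f^\star$ in the class has $\mathsf{Smooth}_h\ge\frac12-\frac{2^{-d}}{4h}$ for all $h$.*

### 2.1 Computational Oracles

**The regression oracle.** As in Foster and Rakhlin (2020), an online regression oracle outputs a $[0,1]$-valued predictor $\hat f_t$ and is then given $(x_t,a_t,\ell_t(a_t))$.

**Assumption 2.** For every adaptively generated sequence of examples,
$$\mathbb E\Big[\sum_{t=1}^T(\hat f_t(x_t,a_t)-\ell_t(a_t))^2-\inf_{f\in\mathcal F}\sum_{t=1}^T(f(x_t,a_t)-\ell_t(a_t))^2\Big]\le\mathbf{Reg}_{\mathsf{Sq}}(T).$$

For finite $\mathcal F$ one can take $\mathbf{Reg}_{\mathsf{Sq}}(T)=O(\log|\mathcal F|)$ (Vovk, 1998). Like Zhu and Mineiro (2022), we first assume that $\hat f_t(x_t,\cdot)$ can be both evaluated and minimized. Proposition 2 removes the minimization.

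**The search oracle.** The learner knows $W$ and can run the searcher as a black box, supplying answers of its own choosing. It never observes a run on $f^\star$. For $n=1$ this is the usual sampling oracle.

### 2.2 Additional Notation

For measures, $P\le Q$ is meant setwise, $|P|$ is total mass, and $P\wedge Q$ is the largest measure below both. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $u_+=\max\{u,0\}$.

If $v$ is a density on $\mathbb R$ with $\sqrt v$ locally absolutely continuous, its Fisher information is $I(v)=4\int((\sqrt v)')^2$. By Cauchy–Schwarz,
$$H^2\big(v(\cdot-u),v(\cdot-u')\big)\le\tfrac14I(v)(u-u')^2.\tag{1}$$
The symbols $O$, $\Omega$ and $\asymp$ hide universal constants only.

## 3 Efficient Algorithm with Search Regret

SearchIGW keeps the acceptance step of SmoothIGW, a form of inverse gap weighting (Abe and Long, 1999). It changes the source of the proposal, which now comes from a simulated search.

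> **Algorithm 1: SearchIGW**
>
> **Input:** exploration parameter $\lambda\ge1$, simulation density $v$, searcher, regression oracle.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$, receive $\hat f_t$, and set $\hat g=\hat f_t(x_t,\cdot)$.
> 2. Compute $\hat a\in\arg\min_a\hat g(a)$.
> 3. Run the searcher on $\hat g$ with synthetic noise from $v$, obtaining $z_1,\dots,z_n$.
> 4. Draw $i$ uniformly from $[n]$.
> 5. Play $z_i$ with probability $m(z_i)$ and $\hat a$ otherwise, where $m(a):=\dfrac1{1+\lambda(\hat g(a)-\hat g(\hat a))_+}$.
> 6. Update the regression oracle with the observed loss.

**Contaminating the noise.** Call a positive density $v$ with finite Fisher information *admissible* if $W(dy)\le(1+1/n)\,v(y)\,dy$. Equivalently, $v$ is a mixture that gives weight $n/(n+1)$ to $W$. Define
$$I_n:=\inf\{I(v):v\text{ admissible}\},\qquad K_n:=n(1+I_n).$$
This variational problem comes from robust location estimation (Huber, 1964). We assume $I_n<\infty$, which holds whenever $W$ has a log-concave density (Lemma 4). Algorithm 1 uses any admissible $v$ with $I(v)\le I_n+\frac12$. Appendix C verifies the following examples.

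| Noise $W$ | $I_n$ | $K_n$ |
|---|---|---|
| $\mathcal N(0,\sigma^2)$ | between $\frac1{2\pi\sigma^2}$ and $\frac1{\sigma^2}$ | $\asymp n+n/\sigma^2$ |
| Uniform on an interval of length $\sigma$ | $\frac{4n^2}{(n+1)\sigma^2}$ | $\asymp n+n^2/\sigma^2$ |

**Theorem 1.** *For every $n$-probe searcher and every $\lambda\ge1$, Algorithm 1 satisfies*
$$\mathbf{Reg}_{n,h}(T)\le\frac{2T}\lambda+\frac{12\lambda K_n\mathbf{Reg}_{\mathsf{Sq}}(T)}h\qquad\text{for all }h\in(0,1].\tag2$$
*For a given $h$, a suitable $\lambda$ yields*
$$\mathbf{Reg}_{n,h}(T)\le10\sqrt{K_nT\,\mathbf{Reg}_{\mathsf{Sq}}(T)/h}.$$

The same bounds hold for any admissible $v$, with $n(1+I(v))$ in place of $K_n$. For Gaussian noise one may therefore simply take $v=W$.

**Key features of Algorithm 1.**

- *Statistical optimality.* With standard Gaussian noise, the effective number of actions is $O(n/h)$. This much is already needed against a searcher that ignores its answers and probes $n$ of $n/h$ actions at random. Section 4 proves optimality for all log-concave noise.
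- *Computational efficiency.* A round uses one run of the searcher, $n$ draws from $v$, $n+1$ evaluations of $\hat f_t$, one minimization and one oracle update.

Search is most useful when exact minimization is intractable. In that case the searcher can also supply $\hat a$.

**Proposition 2.** *Fix $h$ and let $R=\lceil36(2+\log\lambda)/h\rceil$. In step 2, perform $R$ additional independent simulated runs and let $\hat a$ minimize $\hat g$ among their probes. Then (2) holds at this $h$ with its right side doubled.*

For $n=1$, Rucker et al. (2023) removed the argmin oracle at comparable cost using a different sampler.

**Proof sketch for Theorem 1.** We follow the estimation-to-decisions method (Foster and Rakhlin, 2020; Foster et al., 2021) and charge each round's regret to the oracle's squared error. Running an algorithm on a reference model and examining its average probe is a familiar device in lower bounds for that framework. Glasgow and Rakhlin (2023) also use it to extract an exploration distribution from a low-regret algorithm. Our searcher need not have low regret, or any other guarantee.

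Write $g=f^\star(x_t,\cdot)$ and $\varepsilon=\hat g-g$. The total variation distance between the true and simulated runs is generally of first order in $\varepsilon$, which is too large. The key step is the one-sided bound
$$\mathbb P^W_g\le9\,\mathbb P^v_{\hat g}+\Xi,\qquad|\Xi|\le6I(v)\,\mathbb E^v_{\hat g}\sum_{i\le n}\varepsilon(z_i)^2,\tag3$$
for some nonnegative measure $\Xi$. In words, *the true search is smooth with respect to the simulated search, except for a remainder of second order.* Inverse gap weighting competes with the smooth part, because the factor 9 merely changes $h$ to $h/9$. The remainder is charged to the regression oracle, because the simulated probes are played with positive probability.

**Remark 1.** Simulating with $W$ itself can break this argument. Let $W$ be uniform on $[-\frac12,\frac12]$, and take three actions with $\hat g=(\frac12,\frac34,\frac34)$ and $g=(\frac12,\frac34+\epsilon,\frac14)$. The searcher probes actions 1 and 2. It then probes action 3 if $y_2>\frac54$, and action 1 otherwise.

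The benchmark is $\mathsf{Search}_1=\frac12-\frac\epsilon4$, but a simulation with $W$ never proposes action 3. For $\gamma\ge4$ and $\epsilon=1/(2\sqrt\gamma)$, every distribution $P$ on the first two actions has
$$\mathbb E_Pg-\mathsf{Search}_1-\gamma\,\mathbb E_P\varepsilon^2\ge\frac1{8\sqrt\gamma}.$$
A per-round bound of this order certifies only $T^{2/3}$ regret. The contaminated simulation achieves order $1/\gamma$.

## 4 A Matching Lower Bound

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $W$ have a log-concave density, let $h\in(0,1]$, and let the integers $n,N,T$ satisfy*
$$n\ge2\log_2K_n+8,\qquad\log N\ge C\log(2T),\qquad T\ge K_n\log N/h.$$
*Then there are a finite action set, an $n$-probe searcher, a context distribution and a class with $|\mathcal F|=N$ such that every learner has*
$$\mathbf{Reg}_{n,h}(T)\ge c\sqrt{K_nT\log N/h}$$
*for some $f^\star\in\mathcal F$, with i.i.d. contexts and Bernoulli losses.*

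Together with Theorem 1, this shows that the minimax search regret in this range is $\Theta(\sqrt{K_nT\log N/h})$. The constants do not depend on $W$. Some lower bound on $n$ is necessary, since the noise is irrelevant when $n=1$.

**Proof sketch for Theorem 2.** On a small fraction of contexts, a good action is hidden at a leaf of one of about $1/h$ binary trees. Slight changes in the losses of its ancestors point toward it. Trees of informative actions appear in Amin et al. (2011), and hiding a good action on rare contexts is in the spirit of Foster and Rakhlin (2020).

The searcher spends about $n/j^2$ probes at level $j$, where the signal has size about $j^3/\sqrt{K_n}$. The signals grow polynomially with depth, while the number of places they could be grows exponentially. Every action is therefore nearly uninformative to a learner that does not know the path. A random-coding argument, in the style of list decoding (Elias, 1957), then produces the full factor $\log N$.

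**Remark 2.** Noise is essential. A searcher with exact answers can add Gaussian noise of any variance itself. Choosing that variance so that $K_n=T/\log N$ gives regret $\Omega(T)$ at $h=1$, with $n$ and $\log N$ both $O(\log T)$.

**Remark 3.** The same argument gives the smooth-regret lower bound $\Omega(\sqrt{T\log N/h})$ for $h\le\frac12$, $\log N\ge C\log(2T)$ and $T\ge\log N/h$. The finite-action bound of Agarwal et al. (2012) and the bound of Yin et al. (2026, Theorem 7) allow smaller $N$, but lose a factor $\sqrt{\log(1/h)}$.

## 5 Adapting to Unknown Smoothness Levels and Budgets

Algorithm 1 does not take $h$ as input, and (2) holds for all $h$ at once. Setting $\lambda=\eta T$ with $\eta\in[1/T,1]$ gives
$$\mathbf{Reg}_{n,h}(T)\le\frac2\eta+\frac{12\eta K_nT\,\mathbf{Reg}_{\mathsf{Sq}}(T)}h\qquad\text{for all }h\in(0,1].$$
When $n=1$ the algorithm is SmoothIGW. The answer is then unused, so we may take $W=\mathcal N(0,1)$ and $K_1\le2$. This recovers Theorem 2 of Zhu and Mineiro (2022) without its master algorithm, weighted oracle or logarithmic factors.

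One may also be unsure how long to search. Let $\mathbf{Reg}_{j,h}$ denote the regret against the searcher stopped after $j$ probes.

**Theorem 3.** *In step 4 of Algorithm 1, draw $i\in[n]$ with probability proportional to $1/i$. Then, for all $j\in[n]$ and $h\in(0,1]$,*
$$\mathbf{Reg}_{j,h}(T)\le\frac{2T}\lambda+\frac{12\lambda\,j(1+\log n)(1+I_n)\,\mathbf{Reg}_{\mathsf{Sq}}(T)}h.$$

## 6 Extensions

### 6.1 Searchers That See Loss Samples

Suppose a probe at $z$ returns a fresh Bernoulli variable with mean $f^\star(x,z)$. For binary losses, this gives the searcher $n$ free pulls at every context.

Here we use a log-loss oracle, as in Foster and Krishnamurthy (2021). It satisfies Assumption 2 for the loss $-\ell\log\hat f-(1-\ell)\log(1-\hat f)$, with bound $\mathbf{Reg}_{\mathsf{KL}}(T)$ and predictions in $(0,1)$. For finite classes, Vovk's algorithm with clipping to $[\frac1{2T},1-\frac1{2T}]$ gives $\mathbf{Reg}_{\mathsf{KL}}(T)\le\log|\mathcal F|+1$.

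**Theorem 4.** *In step 3, answer each probe $z$ with a Bernoulli variable of mean $\hat g(z)$. For a suitable $\lambda$, the regret against any $n$-probe searcher with Bernoulli answers is at most $13\sqrt{nT\,\mathbf{Reg}_{\mathsf{KL}}(T)/h}$.*

For $n\ge2$ this rate is optimal, by the first construction in Appendix B.2, whose searcher ignores its answers.

### 6.2 Standard Regret

Suppose that at every context the searcher probes an $\epsilon$-optimal action with probability at least $h$. Conditioning on this event gives a feasible $Q$, so Theorem 1 implies
$$\mathbb E\Big[\sum_{t=1}^Tf^\star(x_t,a_t)-\inf_af^\star(x_t,a)\Big]\le\epsilon T+10\sqrt{K_nT\,\mathbf{Reg}_{\mathsf{Sq}}(T)/h}.$$
The searcher needs to succeed only on the true losses. It need not recognize the good action, and $\hat f_t$ need not share the structure that makes the search work. If that structure is absent, Theorem 1 still bounds the regret against whatever the searcher achieves.

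## 7 Discussion

Smoothing gives the learner more than protection against rare good actions. It means that a simulation has to *cover* the comparator, up to a constant factor, without having to reproduce it. Failure to cover is a second-order event, and this is why adaptive search can be matched at a $\sqrt T$ rate.

Several questions remain. We have no matching lower bound for noise that is not log-concave, or in general for $n$ below $\log K_n$. Our lower bound concerns the worst searcher, and particular searchers may be much easier to match. Finally, our results are theoretical. We have not optimized the constants in Theorem 2 or evaluated SearchIGW empirically.

## A Proofs and Supporting Results from Sections 3, 5 and 6

### A.1 Supporting Results

The first lemma compares two runs of the same searcher. Up to constants, it follows from the subadditivity of Hellinger distance (Jayram, 2009) and the multiplicative change of measure used by Foster et al. (2021). We give a direct proof.

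**Lemma 1.** *Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of a run when a probe at $a$ is answered from $p_a$ and from $\hat p_a$ respectively, where $p_a\ll\hat p_a$. Then $\mathbb P\le3\hat{\mathbb P}+\Xi$ for a nonnegative measure $\Xi$ with*
$$|\Xi|\le8\,\hat{\mathbb E}\sum_iH^2(p_{z_i},\hat p_{z_i}).$$

*Proof.* Let $r_i=\frac{dp_{z_i}}{d\hat p_{z_i}}(y_i)$ and $L_i=r_1\cdots r_i$, so that $L_0=1$ and $L_n=d\mathbb P/d\hat{\mathbb P}$. For $u\ge0$ put
$$\Phi(u)=\frac{(u-1)^2}{u+1}=u-3+\frac4{u+1}.$$
Since $u\le3+\Phi(u)$, we may take $d\Xi=\Phi(L_n)\,d\hat{\mathbb P}$. It remains to bound $\hat{\mathbb E}\,\Phi(L_n)$.

For $L,r\ge0$,
$$\frac1{1+Lr}=\frac1{1+L}-\frac{L(r-1)}{(1+L)^2}+\frac{L^2(r-1)^2}{(1+L)^2(1+Lr)}.$$
The last term is at most $\Phi(r)$, because $L^2(1+r)\le(1+L)^2(1+Lr)$. Also $\Phi(r)\le2(\sqrt r-1)^2$.

Given the seed and earlier answers, $r_i$ has mean one under $\hat{\mathbb P}$. Therefore
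$$\hat{\mathbb E}[\Phi(L_i)\mid\text{past}]\le\Phi(L_{i-1})+8H^2(p_{z_i},\hat p_{z_i}).$$
Sum over $i$ and use $\Phi(1)=0$. ∎

**Proof of (3).** Admissibility gives $\mathbb P_g^W\le(1+1/n)^n\,\mathbb P_g^v\le e\,\mathbb P_g^v$. Apply Lemma 1 to $\mathbb P_g^v$ and $\mathbb P^v_{\hat g}$, and use (1), $3e\le9$ and $2e\le6$. The same argument applies to the first $j\le n$ probes. ∎

The second lemma bounds the regret of one round. Fix $g,\hat g:\mathcal A\to[0,1]$, any action $\hat a$, and a proposal distribution $\hat\mu$. Let $\varepsilon=\hat g-g$ and $c=\hat g(\hat a)$. With $m$ as in Algorithm 1, the played action has law
$$P=m\,\hat\mu+\Big(1-\int m\,d\hat\mu\Big)\delta_{\hat a}.$$

**Lemma 2.** *Let $\mathbb P,\hat{\mathbb P}$ be laws of runs. Suppose that, for some function $\rho\ge0$ and some $\alpha\ge1$:*

1. *$\mathbb P\le9\hat{\mathbb P}+\Xi$ with $\Xi\ge0$ and $|\Xi|\le\hat{\mathbb E}\sum_i\rho(z_i)$;*
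2. *$\hat{\mathbb E}\sum_i\phi(z_i)\le\alpha\int\phi\,d\hat\mu$ for every $\phi\ge0$.*

*For a probability measure $Q\le\mathbb P/h$, set $Q_1=Q\wedge(9\hat{\mathbb P}/h)$ and $Q_2=Q-Q_1$. Then $|Q_2|\le\frac{2\alpha\lambda}h\mathbb E_P\rho$, and*
$$\mathbb E_Pg-\mathbb E_Q\min_ig(z_i)\le\frac2\lambda+\frac{5\alpha\lambda}h\mathbb E_P\varepsilon^2+|Q_2|+\Gamma.$$
*Here $\Gamma=\int\varphi(c-Y)\,dQ_1$, with $Y=\min_i\hat g(z_i)$ and $\varphi(u)=\max\{u,u/2\}$. If $\hat a$ minimizes $\hat g$, then $\Gamma\le0$.*

*Proof.* We have $Q_2\le\Xi/h$. Since $m\ge1/(2\lambda)$, we also have $\hat\mu\le2\lambda P$. Conditions 1 and 2 now give the bound on $|Q_2|$.

For the learner, use $m\cdot(\hat g-c)_+\le1/\lambda$ and $|\varepsilon|\le\frac1{2\lambda}+\frac\lambda2\varepsilon^2$ to get
$$\mathbb E_Pg\le c+\frac3{2\lambda}+\frac\lambda2\mathbb E_P\varepsilon^2.\tag4$$

For the benchmark, use $\varepsilon\le\frac1{2\lambda m}+\frac\lambda2m\varepsilon^2$ and $\frac1{2\lambda m}=\frac1{2\lambda}+\frac12(\hat g-c)_+$. Every action $a$ then satisfies
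$$c-g(a)\le\varphi(c-\hat g(a))+\frac1{2\lambda}+\frac\lambda2m(a)\varepsilon(a)^2.$$
As $\varphi$ is increasing, every run satisfies
$$c-\min_ig(z_i)\le\varphi(c-Y)+\frac1{2\lambda}+\frac\lambda2\sum_im(z_i)\varepsilon(z_i)^2.$$
Integrate this against $Q_1\le9\hat{\mathbb P}/h$, using condition 2 and $m\hat\mu\le P$. Against $Q_2$, bound the left side by 1. This gives
$$c-\mathbb E_Q\min_ig(z_i)\le\Gamma+\frac1{2\lambda}+\frac{9\alpha\lambda}{2h}\mathbb E_P\varepsilon^2+|Q_2|.$$
Adding (4) proves the inequality. If $\hat a$ minimizes $\hat g$, then $Y\ge c$, so $\Gamma\le0$. ∎

### A.2 Proofs of Theorems 1, 3 and 4

**Proof of Theorem 1.** Condition on the past, $x_t$ and $\hat f_t$. Apply Lemma 2 with $g=f^\star(x_t,\cdot)$, $\mathbb P=\mathbb P^W_g$ and $\hat{\mathbb P}=\mathbb P^v_{\hat g}$. By (3) we may take $\rho=6I(v)\varepsilon^2$, and the uniform index gives $\alpha=n$. Since $5+12I(v)\le12(1+I_n)$, taking the supremum over $Q$ yields
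$$\mathbb E_Pg-\mathsf{Search}_h(x_t)\le\frac2\lambda+\frac{12\lambda K_n}h\mathbb E_P\varepsilon^2.$$
Expanding the squares in Assumption 2 and using Assumption 1 gives
$$\mathbb E\sum_t\big(\hat f_t(x_t,a_t)-f^\star(x_t,a_t)\big)^2\le\mathbf{Reg}_{\mathsf{Sq}}(T).$$
Summing over rounds proves (2).

Now let $\lambda_0=\sqrt{Th/(6K_n\mathbf{Reg}_{\mathsf{Sq}}(T))}$. If $\lambda_0\ge1$, choosing $\lambda=\lambda_0$ gives the second bound with constant $4\sqrt6<10$. Otherwise the trivial bound $T$ suffices. ∎

**Proof of Theorem 3.** Apply the same argument to the first $j$ probes. Each index $i\le j$ is drawn with probability at least $1/(j(1+\log n))$, so condition 2 holds with $\alpha=j(1+\log n)$. ∎

**Proof of Theorem 4.** Let $D(a)=\mathrm{KL}(\mathrm{Ber}(g(a))\,\|\,\mathrm{Ber}(\hat g(a)))$. Both $\varepsilon(a)^2$ and the squared Hellinger distance between these laws are at most $D(a)$. By Lemma 1, Lemma 2 applies with $\rho=8D$ and $\alpha=n$. The regret of a round is thus at most $\frac2\lambda+\frac{21n\lambda}h\mathbb E_PD$.

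By realizability, $D(a_t)$ is the conditional expected excess log loss of $\hat f_t$ over $f^\star$. The total regret is therefore at most $2T/\lambda+21n\lambda\mathbf{Reg}_{\mathsf{KL}}(T)/h$. Optimize as before and use $2\sqrt{42}<13$. ∎

### A.3 Proof of Proposition 2

Fix $Q$ before the $R$ additional runs. Then $Q_1$ and $Q_2$ do not depend on those runs, while $c$ is the minimum of $R$ independent copies of $Y$ under $\hat{\mathbb P}$. We claim that, averaging over these runs,
$$\mathbb E\Gamma\le1/\lambda+|Q_2|.$$
Substituting this into Lemma 2 at most doubles each term of the bound, which proves the proposition.

If $|Q_1|<\frac12$, then $\Gamma\le|Q_1|\le|Q_2|$. So assume $|Q_1|\ge\frac12$. With $u_s=\hat{\mathbb P}(Y\le s)$,
$$\mathbb E\Gamma=\int_0^1\Big[Q_1(Y\le s)(1-u_s)^R-\tfrac12Q_1(Y>s)\big(1-(1-u_s)^R\big)\Big]ds.$$

- If $u_s>h/36$, the integrand is at most $e^{-Rh/36}\le1/\lambda$.
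- If $u_s\le h/36$, then $Q_1(Y\le s)\le9u_s/h\le\frac14$, so $Q_1(Y>s)\ge\frac14$. Since $1-(1-u)^R\ge Ru(1-u)^R$ and $R\ge72/h$, the integrand is at most $u_s(1-u_s)^R(9/h-R/8)\le0$. ∎

## B Proofs from Section 4

### B.1 Supporting Results

Let $\mathcal A$ be finite, with a distinguished action $o$. Let $g_0(o)=\frac12$ and $g_0(a)=\frac34$ for $a\ne o$. Let $b$ be a benchmark, that is, a real-valued function of the mean-loss vector, with $b(g_0)\le\frac12$.

A *$K$-hidden prior* is a finitely supported law $\Pi$ on functions $g\ne g_0$ from $\mathcal A$ to $[\frac14,\frac34]$ such that
$$g(o)=\tfrac12\ \text{ and }\ b(g)\le\tfrac38\quad\Pi\text{-a.s.},\qquad\max_a\ \mathbb E_\Pi\big(g_0(a)-g(a)\big)^2\le1/K.$$

**Lemma 3.** *There are universal $c,C>0$ such that the following holds. Suppose a $K$-hidden prior exists, with $K\ge1$, $|\mathcal A|\le9T$, $\log N\ge C\log(2T)$ and $T\ge K\log N$. Then there are a class of size $N$ and a context distribution such that, under Bernoulli losses, every learner has expected regret at least $c\sqrt{KT\log N}$ against $b$ for some $f^\star$ in the class.*

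*Proof.* Put
$$C_1=12e^{16},\qquad\kappa=\frac{\log N}{10^4C_1},\qquad p=\sqrt{\frac{K\kappa}{C_1T}},\qquad\bar S=\lceil2pT\rceil.$$
The hypotheses give $p\le1$ and $pT\ge100\kappa$. For $C$ large enough they also give $\kappa\ge1$, hence $\bar S\le3pT$, and $T\log|\mathcal A|\le\sqrt N\le Ne^{-63\kappa}$.

*The instance.* A context is a list $x=(x^1,\dots,x^N)$ of independent draws from $(1-p)\delta_{g_0}+p\Pi$. The class consists of $f_\theta(x,a)=x^\theta(a)$ for $\theta\in[N]$. Let $\mathbf P_\theta$ be the law of the interaction when $f^\star=f_\theta$. Let $\mathbf P_0$ be the law with the same contexts but with losses $\mathrm{Ber}(g_0(a_t))$.

For a fixed $\theta$, define
$$\Delta_t=g_0(a_t)-x_t^\theta(a_t)\in[0,\tfrac12],\qquad V_t=\sum_{s\le t}\Delta_s^2,\qquad S_t=\sum_{s\le t}\mathbf 1\{a_s\ne o\}.$$
Let $\tau$ be the first $t$ with $S_t\ge\bar S$, $V_t\ge\kappa$ or $t=T$. Then $V_\tau\le\kappa+\frac14\le\frac54\kappa$. Let $\mathcal B_\theta=\{V_\tau\ge\kappa\}$.

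*Step 1: few of the events $\mathcal B_\theta$ occur under $\mathbf P_0$.* Fix an action sequence $\mathbf a\in\mathcal A^T$. Call $\theta$ *exposed* by $\mathbf a$ if the sum of $\Delta_t^2$ over the first $\bar S$ rounds with $a_t\ne o$ (or all such rounds, if fewer) is at least $\kappa$.

For fixed $\mathbf a$, the variables $4\Delta_t^2$ are independent, lie in $[0,1]$, and have mean at most $4p/K$. A Chernoff bound with parameter 16 shows that $\theta$ is exposed with probability at most
$$\exp\big(-64\kappa+4e^{16}\bar Sp/K\big)\le e^{-63\kappa}.$$
These events are independent across $\theta$. If $Z_{\mathbf a}$ counts the exposed indices, Jensen's inequality gives
$$\mathbb E\max_{\mathbf a}Z_{\mathbf a}\le\log\sum_{\mathbf a}\mathbb Ee^{Z_{\mathbf a}}\le T\log|\mathcal A|+(e-1)Ne^{-63\kappa}\le Ne^{-62\kappa}.$$
On $\mathcal B_\theta$, the played sequence exposes $\theta$. Hence $\beta_0:=\frac1N\sum_\theta\mathbf P_0(\mathcal B_\theta)\le e^{-62\kappa}$.

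*Step 2: change of measure.* We have $\mathrm{KL}(\mathrm{Ber}(\frac34-\Delta)\,\|\,\mathrm{Ber}(\frac34))\le\frac{16}3\Delta^2$. By the chain rule, the divergence of $\mathbf P_\theta$ from $\mathbf P_0$ on the history stopped at $\tau$ is at most $\frac{20}3\kappa$.

Let $\beta=\frac1N\sum_\theta\mathbf P_\theta(\mathcal B_\theta)$. Data processing and convexity give $\mathrm{KL}(\mathrm{Ber}(\beta)\,\|\,\mathrm{Ber}(\beta_0))\le\frac{20}3\kappa$. Therefore $62\kappa\beta-\log2\le\frac{20}3\kappa$, and so $\beta\le\frac18$.

*Step 3: regret.* Let $U_t=\mathbf 1\{x_t^\theta\ne g_0\}$ and $X_t=f_\theta(x_t,a_t)-\frac12+\frac14U_t$. Then $X_t\ge0$, and the regret of round $t$ is at least $X_t-\frac18U_t$. Since $\Delta\le\frac18+2\Delta^2$, and $\Delta_t=0$ when $a_t=o$,
$$X_t\ge\tfrac18\mathbf 1\{a_t\ne o\}-2\Delta_t^2+\tfrac14U_t.$$
Drop the nonnegative terms $X_t$ with $t>\tau$, and apply Wald's identity to $\sum_{t\le\tau}U_t$. The expected regret under $\mathbf P_\theta$ is then at least
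$$\mathbf E_\theta\Big[\frac{S_\tau}8+\frac{p\tau}4\Big]-\frac52\kappa-\frac{pT}8.$$
Outside $\mathcal B_\theta$, either $S_\tau\ge2pT$ or $\tau=T$, so the bracket is at least $pT/4$. Averaging over $\theta$, the regret is at least
$$\frac7{32}pT-\frac52\kappa-\frac{pT}8\ge\frac{pT}{16}.$$
This is a universal constant times $\sqrt{KT\log N}$. ∎

The next lemma shows that a searcher with log-concave noise can detect shifts of order $(nI_n)^{-1/2}$. The density it uses is Huber's construction, which replaces steep tails by exponential ones.

**Lemma 4.** *If $W$ has a log-concave density, there is an admissible $v$ such that, with $s=((n+1)I(v))^{-1/2}$,*
$$B(\delta):=\int\sqrt{v(y)v(y+\delta)}\,dy\le\exp\Big(-\frac{\delta/s}{18(n+1)}\Big)\qquad\text{for all }\delta\ge s.$$

*Proof.* Let $w$ be the upper semicontinuous density of $W$. Log-concavity gives $w(y)\le c_1e^{-c_2|y|}$ for some $c_1,c_2>0$. For $k>0$ let
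$$w_k(y)=\max_zw(z)e^{-k|y-z|}.$$
Then $w(y)\le w_k(y)\le c_1e^{-\min\{c_2,k\}|y|}$. The function $\log w_k$ is finite and $k$-Lipschitz. It is concave, being a partial maximum of a jointly concave function.

For fixed $y$, $\log w_k(y)$ is convex and nonincreasing in $k$, hence continuous. Moreover, $w_k(y)$ tends to $w(y)$ as $k\to\infty$ and to $\max w$ as $k\to0$. So $\int w_k$ varies continuously from $\infty$ to 1. Choose $k$ with $\int w_k=1+1/n$, and set $v=w_k/(1+1/n)$. This density is admissible. Its score $\psi=(\log v)'$ satisfies $|\psi|\le k$ and $I(v)=\int\psi^2v$.

If $w_k(y)>w(y)$, the maximum is attained at some $z\ne y$, and $\log w_k(z)\ge\log w_k(y)+k|y-z|$. The Lipschitz bound then forces $\log w_k$ to be affine with slope $\pm k$ between $y$ and $z$. Thus $|\psi|=k$ almost everywhere on $\{w_k>w\}$. This set has $v$-mass at least $1/(n+1)$, so $I(v)\ge k^2/(n+1)$. Equivalently, $sk\le1$.

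Let $y_0$ be a mode of $v$. Concavity gives $v(y+s)\le v(y)e^{-s|\psi(y)|}$ for almost every $y>y_0$, and the same bound for $v(y-s)$ when $y<y_0$. Restrict the Hellinger integral to $\{y>y_0\}\cup\{y+s<y_0\}$, and use $1-e^{-u/2}\ge u/3$ on $[0,1]$:
$$2-2B(s)\ge\int v\,\big(1-e^{-s|\psi|/2}\big)^2\ge\frac{s^2I(v)}9=\frac1{9(n+1)}.$$
Hence $B(s)\le e^{-1/(18(n+1))}$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $B$ is log-concave. Since $B(0)=1$, we get $B(\delta)\le B(s)^{\delta/s}$ for $\delta\ge s$. ∎

### B.2 Proof of Theorem 2

Both searchers below ignore the context and begin by probing $o$. Let $b(g)$ be the value of $\mathsf{Search}_h$ on $g$, so that $b(g_0)=\frac12$.

If the searcher probes an action of loss $\frac14$ with probability at least $h/2$, some feasible $Q$ gives that event mass at least $\frac12$. In that case $b(g)\le\frac38$. By Lemma 3, it suffices to construct a $K$-hidden prior with $1\le K\le K_n/h$, $K=\Omega(K_n/h)$ and $|\mathcal A|\le9T$.

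Let $C_0\ge1$ be a universal constant such that $288\lceil\log_2J\rceil^3J^{-1/2}\le\frac14$ for all $J\ge C_0$.

**First construction: $I_n<C_0$.** Take $k=\lfloor(n-1)/h\rfloor$ actions besides $o$. The prior lowers the loss of one of them, chosen uniformly, to $\frac14$. The searcher probes $n-1$ of them without replacement and finds the good one with probability $(n-1)/k\ge h$.

Each action's mean squared deviation from $g_0$ is at most $1/(4k)\le h/n$. So the prior is $(n/h)$-hidden, and $n\ge K_n/(1+C_0)$. Also $|\mathcal A|\le n/h\le T$.

**Second construction: $I_n\ge C_0$.** Let
$$J=(n+1)I_n\in[K_n/2,\,2K_n],\qquad d=\lceil\log_2J\rceil,\qquad M=\lfloor1/h\rfloor.$$
Besides $o$, the actions are the nodes of $M$ complete binary trees, each with $d$ internal levels and $2^d$ leaves. Thus $|\mathcal A|\le1+M2^{d+1}\le9K_n/h\le9T$.

*The prior.* Choose one of the $M2^d$ leaves uniformly and give it loss $\frac14$. Consider its ancestor at level $j\in[d]$, where the root has level 1. If the path to the leaf turns right there, lower that ancestor's loss by
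$$\delta_j=288j^3J^{-1/2}\le\tfrac14.$$
A given node at level $j$ is lowered with probability $1/(M2^j)$. Its mean squared deviation is therefore $288^2j^62^{-j}/(MJ)=O(h/K_n)$, uniformly in $j$. For a leaf it is $1/(4M2^d)=O(h/K_n)$. The deviation condition thus holds with $K=\max\{1,c'K_n/h\}$ for a universal $c'\le1$.

*The searcher.* After probing $o$, it picks a tree uniformly and starts at the root. At level $j$ it probes the current node $n_j=\lceil n/(4j^2)\rceil$ times. It then performs the likelihood-ratio test between locations $\frac34$ and $\frac34-\delta_j$, using the density $v$ of Lemma 4, and moves left or right accordingly. Finally it probes the leaf it reaches.

This takes at most $2+d+n/2\le n$ probes, because $d\le\log_2K_n+2$. Any remaining probes repeat $o$.

*Success probability.* Condition on the searcher choosing the correct tree, and first suppose that its noise has density $v$. Since $I(v)\ge I_n$, we have $\delta_j/s\ge288j^3$. Under either hypothesis, a likelihood-ratio test errs with probability at most the Hellinger affinity. So the probability of a first wrong turn at level $j$ is at most
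$$B(\delta_j)^{n_j}\le\exp\Big(-\frac{288j^3}{18(n+1)}\cdot\frac n{4j^2}\Big)\le e^{-2j}.$$
Under the true noise $W$, admissibility increases probabilities by a factor of at most $e$. The chance of any wrong turn is then at most $e/(e^2-1)<\frac12$. The searcher therefore reaches the good leaf with probability at least $1/(2M)\ge h/2$, as required. ∎

**Proof of Remark 3.** Use the prior of the first construction with $k=\lfloor1/(2h)\rfloor$. Let $\mu$ give mass $\frac12$ to $o$ and $1/(2k)\ge h$ to each other action. The smooth benchmark equals $\frac12$ at $g_0$ and $\frac14$ on the support of the prior. Since $4k\ge1/h$, the prior is $(1/h)$-hidden, and Lemma 3 applies. ∎

## C Proofs for the Examples

**Proof of Proposition 1.** Use one tree from Appendix B.2, with every $\delta_j=\frac14$, and let the class contain one function per leaf. At each level the searcher averages $k=\lceil128\log(2d)\rceil$ answers and compares the mean with $\frac58$. Each comparison errs with probability at most $e^{-k/128}\le1/(2d)$. So it reaches and probes the good leaf with probability at least $\frac12$, and $\mathsf{Search}_{1/2}=\frac14$.

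Any $\mu$ gives some leaf mass at most $2^{-d}$. For the corresponding function, all other actions have loss at least $\frac12$, and any $Q\le\mu/h$ gives that leaf mass at most $2^{-d}/h$. The bound follows. ∎

**The table in Section 3.** By Cauchy–Schwarz, every admissible $v$ and every measurable set $E$ satisfy
$$\Big(\int_E|v'|\Big)^2\le I(v)\int_Ev.$$

For Gaussian noise, take $E=\mathbb R$. Since $\int|v'|\ge2\sup v\ge(2\pi\sigma^2)^{-1/2}$, we get $I_n\ge1/(2\pi\sigma^2)$. The choice $v=W$ gives $I_n\le1/\sigma^2$.

For uniform noise, let $E$ be the complement of the interval. Then $\int_Ev\le1/(n+1)$, and $v\ge n/((n+1)\sigma)$ at both endpoints. Hence $\int_E|v'|\ge2n/((n+1)\sigma)$, which gives $I(v)\ge4n^2/((n+1)\sigma^2)$. The density of Lemma 4 has $k=2n/\sigma$ and attains this value. ∎
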